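\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\ap}{\mathrel{:\!\cdot}}
\newcommand{\A}{\mathfrak A}
\newcommand{\up}{{\uparrow}}
\newcommand{\gen}[1]{\langle #1\rangle}
\newcommand{\term}[1]{\textit{\textbf{#1}}}

\title{Set proportions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Analogical proportions, boolean functions, Post's lattice, universal algebra}

\begin{document}

\begin{abstract}
Anti\'c has computed the analogical proportions of several two-element algebras, leaving open the proportions between finite sets or, equivalently, boolean functions. We characterize the proportions between subsets of any non-empty set, for every collection of boolean connectives without dummy arguments and every family of named sets. For fixed connectives of this kind, finite set proportions are decidable in polynomial time. If only the empty and the full set may be named, arbitrary connectives yield exactly thirteen relations on each ground set with at least three points. Finally, an arbitrary two-element algebra yields Klein's model if negation is a term function or an automorphism, and the model of Miclet and Prade otherwise.
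\end{abstract}

\maketitle

\section{Introduction}

An analogical proportion $a:b::c:d$ states that $a$ relates to $b$ in the way $c$ relates to $d$. Such statements underlie many uses of analogy in artificial intelligence \cite{PR21}, where objects are often described by their sets of attributes. Anti\'c \cite{Ant22} assigns a proportion relation to every algebra by comparing the rewrite rules which turn $a$ into $b$ with those which turn $c$ into $d$. In \cite{Ant24a} he computes this relation for a list of algebras on $\{0,1\}$. The list culminates in \cite[Theorem 6.1]{Ant24a}, by which full propositional logic yields Klein's relation \cite{Kle82}:
\[
a:b::c:d\quad\Leftrightarrow\quad(a=b\text{ and }c=d)\quad\text{or}\quad(a\ne b\text{ and }c\ne d).
\]
The other algebras on the list yield either this relation or that of Miclet and Prade \cite{MP09}, which omits $0:1::1:0$ and $1:0::0:1$. The description of proportions between boolean functions and between finite sets is left open in \cite[\S8]{Ant24a}.

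Our \textbf{aim} is to extend Anti\'c's theorem in three directions at once, and thereby to solve this problem. We pass from the listed connectives to a general set $F$ of boolean functions, from two truth values to all subsets of a set $U$, and from the constants $0,1$ to an arbitrary family $K$ of named subsets. Each of $F$, $U$ and $K$ may be infinite.

The \textbf{technical part} begins with three sections which, by Post's classification \cite{Pos41}, together cover every $F$ whose members depend on all their arguments. Section~\ref{s:xor} treats exclusive or and its relatives. Section~\ref{s:and} treats pure conjunction, the only case which needs the restriction on arguments.

Section~\ref{s:sep} contains our main result, Theorem~\ref{t:main}. It covers full propositional logic and the infinitely many fragments in which $x\land(y\lor z)$ or its dual is definable. We give an explicit list of set-theoretic \emph{tests} on pairs. A point of $U$ is \emph{rigid} if the tests passed by both $(a,b)$ and $(c,d)$ force equality, or force inequality, at that point. We prove
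\[
a:b::c:d\quad\Leftrightarrow\quad
\begin{array}{l}\text{each test passed by only one of the two pairs}\\ \text{is failed by the other at a rigid point.}\end{array}
\]
The right-hand side mentions neither terms nor maximal sets of rules.

In Section~\ref{s:const} we allow only $\emptyset$ and $U$ to be named, with no restriction on $F$. These algebras are the direct powers of two-element algebras. Their proportions are given by a single formula, which produces exactly thirteen relations when $|U|\ge3$. For $|U|=1$ we obtain, for every algebra $\mathfrak B$ on $\{0,1\}$,
\[
\mathfrak B\text{ yields Klein's relation}\quad\Leftrightarrow\quad\neg\text{ is a term function or an automorphism of }\mathfrak B,
\]
and every other $\mathfrak B$ yields the relation of Miclet and Prade.

In Section~\ref{s:alg} we deduce that for fixed $F$ without dummy arguments and finite $U$, proportions are decidable in time polynomial in $|U|$ and $|K|$, although the algebra has $2^{|U|}$ elements. Section~\ref{s:comp} compares the results with earlier work.

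\section{Preliminaries}\label{s:pre}

Fix a non-empty set $U$ of \term{points}. We identify $a\subseteq U$ with its characteristic function $(a_i)_{i\in U}$ and let boolean functions act pointwise. Thus $\land,\lor,\neg,+,0,1$ become intersection, union, complement, symmetric difference, $\emptyset$ and $U$.

A \term{set algebra} is an algebra $\A=(2^U,F,K)$, where $F$ is a set of boolean functions of positive arity, the \term{connectives}, and $K\subseteq2^U$ is a family of constants, the \term{named sets}. For $|U|=1$ these are all the two-element algebras, and for $U=\{0,1\}^n$ the elements are the $n$-ary boolean functions. We write $C$ for the clone generated by $F$, that is, the closure of $F$ and the projections under composition. We write $\gen K$ for the set of values of variable-free terms. A \term{dummy argument} of a connective is one on which it does not depend. Every boolean clone is generated by constants and connectives without dummy arguments.

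\begin{defi}[{\cite[Definition 8]{Ant22}}]\label{d:ap}
A \term{rule} $s\to t$ is a pair of terms such that each variable occurring in $t$ also occurs, syntactically, in $s$. It \term{justifies} $a\to b$ if $a=s(\mathbf o)$ and $b=t(\mathbf o)$ for some assignment $\mathbf o$, and it is \term{trivial} if it justifies every arrow. Let $\up(a\to b)$ be the set of rules justifying $a\to b$. The set of \term{common} justifications is
\[
\up(a\to b\ap c\to d):=\up(a\to b)\cap\up(c\to d).
\]
The \term{arrow proportion} $a\to b\ap c\to d$ holds in $\A$ if either
\begin{enumerate}
\item[(a)] all rules in $\up(a\to b)\cup\up(c\to d)$ are trivial, or
\item[(b)] $\up(a\to b\ap c\to d)$ contains a non-trivial rule and is not properly contained in $\up(a\to b\ap c\to d')$ for any $d'$.
\end{enumerate}
We write $\A\models a:b::c:d$ if all four of the following hold:
\[
a\to b\ap c\to d,\qquad b\to a\ap d\to c,\qquad c\to d\ap a\to b,\qquad d\to c\ap b\to a.
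\]
\end{defi}

The relation is invariant under exchanging the two pairs (\term{symmetry}) and under reversing both (\term{inner symmetry}). An arrow proportion clearly holds if its two arrows have the same justifications. We also use \term{determinism}, which says that $a:a::a:d$ implies $d=a$, and the \term{Functional Proportion Theorem}, which says that $a:t(a)::c:t(c)$ holds for every injective term function $t(x)$ \cite[Theorems 28 and 24]{Ant22}.

A \term{box} is a family $T=(T_i)_{i\in U}$ of subsets of $\{0,1\}^2$, whose elements we also write as $00,01,10,11$. A pair $(x,y)$ of sets \term{fails} $T$ at $i$ if $(x_i,y_i)\notin T_i$, and it \term{passes} $T$ if it fails nowhere. Pointwise conditions such as $x\cap u\subseteq y$ are read as boxes. The \term{mirror image} of a box is obtained by exchanging $x$ and $y$.

For a finite, possibly empty, list $\mathbf k=(k^1,\dots,k^n)$ of named sets, put $\mathbf k_i:=(k^1_i,\dots,k^n_i)$. The two sides of a rule can be written as $f(\mathbf z,\mathbf k)$ and $g(\mathbf z,\mathbf k)$ with $f,g\in C$. The \term{range} of the rule is the box
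\[
R_i:=\bigl\{\bigl(f(\mathbf o,\mathbf k_i),g(\mathbf o,\mathbf k_i)\bigr)\bigm|\mathbf o\text{ a tuple of booleans}\bigr\}.
\]
Since an assignment can be chosen independently at each point, a rule justifies $a\to b$ iff $(a,b)$ passes its range. Hence the proportions of $\A$ depend only on the set of ranges.

If $C$ contains a constant function, given by a term $e(z)$, then naming its value creates no new range. Indeed, in a rule $s\to t$ we may replace the new name in $s$ by $e(z)$, obtaining $s'$, and in $t$ by $e(s')$. We therefore always assume
\begin{equation}\label{e:conv}
0\in C\ \Rightarrow\ \emptyset\in K,\qquad\qquad 1\in C\ \Rightarrow\ U\in K.
\end{equation}
Every constant term function then has its value in $\gen K$.

Given $a,b,c,d$, let $G$ be the pointwise intersection of the ranges of all rules in $\up(a\to b\ap c\to d)$, an empty intersection being $\{0,1\}^2$. Both pairs pass $G$. Call $d'$ a \term{competitor} if $(c,d')$ passes $G$. Say that $d'$ \term{gains} a rule if the rule justifies $a\to b$ and $c\to d'$ but not $c\to d$. The maximality required in Definition~\ref{d:ap}(b) means that no competitor gains a rule.

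\begin{lem}[Flipping Lemma]\label{l:flip}
Suppose that $a\to b\ap c\to d$ holds, and let $R$ be a range passed by $(a,b)$ but not by $(c,d)$. Then there is a point $i$ with
\[
(c_i,d_i)\notin R_i\quad\text{and}\quad(c_i,\neg d_i)\notin G_i\cap R_i.
\]
\end{lem}
\begin{proof}
A rule with range $R$ is non-trivial, so the arrow proportion holds by clause (b). If there were no such point, negating $d$ at all points where $(c,d)$ fails $R$ would give a competitor gaining this rule.
\end{proof}

We now recall what we need about clones. Let $M$ be the class of monotone functions and $P_1$ the class of functions with $f(1,\dots,1)=1$. For $m\in\{0,1,2,\dots,\infty\}$, let $S^m$ consist of those $f$ for which the tuples in any non-empty subset of $f^{-1}(1)$ of size at most $m$ have a $1$ in a common coordinate. Thus $S^0$ contains all functions, and $S^\infty$ consists of the functions bounded above by one of their variables. The \term{dual} of $f$ is $\neg f(\neg x_1,\dots,\neg x_n)$.

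\begin{thm}[Post \cite{Pos41}; see the table of clones in \cite{BCRV03}]\label{t:post}
Up to duality, every boolean clone $C$ satisfies one of the following.
\begin{enumerate}
\item All members of $C$ are affine. In this case $x+y+z\in C$, or each member depends on at most one variable.
\item $C$ contains $\land$ and consists of conjunctions of variables and possibly constants.
\item $C$ contains the majority function $\operatorname{maj}$ and consists of self-dual functions.
\item $C$ contains $x\land(y\lor z)$. In this case there is an $m$ such that $C$ is one of
\[
S^m,\qquad S^m\cap M,\qquad S^m\cap P_1,\qquad S^m\cap M\cap P_1.
\]
\end{enumerate}
\end{thm}

We call $\A$ \term{linear} in case (1), and also in case (3) when $K=\emptyset$. We call it \term{conjunctive} in case (2) and \term{separating} in case (4).

It suffices to study these three kinds of algebras. First, complementation is an isomorphism from $\A$ to the algebra with the dual connectives and the complemented named sets. Second, suppose that we are in case (3) and $k\in K$. By self-duality, $x\mapsto x+k$ is an isomorphism onto $(2^U,F,K+k)$, where $\emptyset$ is named. There we may add the connective $x\land(y\lor z)$ as an abbreviation for $\operatorname{maj}(x,\operatorname{maj}(x,y,z),\emptyset)$. This changes neither term functions nor ranges, and it makes the algebra separating.

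\section{Exclusive or}\label{s:xor}

In this section $\A$ is linear. Let $H$ be the subgroup of $(2^U,+)$ with the following generators: the set $U$, provided that $\neg\in C$, and the sets $k+k'$ with $k,k'\in K$, provided that $x+y+z\in C$. For each generator $h$, and hence for each $h\in H$, the map $z\mapsto z+h$ is a term function.

\begin{thm}\label{t:xor}
Let $\A$ be linear. Then $\A\models a:b::c:d$ iff $a+b=c+d\in H$, or $(a,b)$ and $(c,d)$ satisfy the same conditions among
\begin{equation}\label{e:lin}
x=k,\qquad y=k,\qquad x+y=h\qquad\qquad(k\in\gen K,\ h\in H).
\end{equation}
\end{thm}
\begin{proof}
We first show that every range is an intersection of conditions from \eqref{e:lin}.

Suppose that $C$ is self-dual and $K=\emptyset$. Then $R_i$ does not depend on $i$ and is closed under negating both coordinates. So the range is trivial, or $x=y$, or $x+y=U$. In the last case, identifying all variables turns one side of the rule into negation, so $U\in H$.

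Suppose that $C$ is affine. The sides of a rule are $s=\sum X+p$ and $t=\sum Y+q$, for sets of variables $X,Y$ and sets $p,q\subseteq U$. If $X$ or $Y$ is empty, the range is $x=p$, or $y=q$, or both, with the constants concerned in $\gen K$. If $X$ and $Y$ are non-empty and distinct, the two linear forms are independent and the rule is trivial. If $X=Y\ne\emptyset$, the range is $x+y=p+q$, and we must show $p+q\in H$. This is clear if the members of $C$ depend on at most one variable. Otherwise, for a new variable $z$, the term function $z+s+t$ arises by substituting named sets for $w_1,\dots,w_r$ in a function $z+w_1+\dots+w_r+\varepsilon$ of $C$. Identify all variables of this function. For even $r$ we see that $\varepsilon=0$ or $\neg\in C$. For odd $r$ we see that $\varepsilon$ is named, by \eqref{e:conv}. Either way $p+q\in H$.

Consequently, pairs satisfying the same conditions have the same justifications in both directions, and so are in proportion. If $a+b=c+d\in H$, the Functional Proportion Theorem applies.

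Conversely, suppose that $a:b::c:d$ holds and both alternatives fail. By symmetry, some condition $T$ from \eqref{e:lin} is satisfied by $(a,b)$ but not by $(c,d)$. The conditions $y=k$ and $x+y=h$ are the ranges of $z\to k$ and $z\to z+h$. Thus $a\to b$ or $b\to a$ has a non-trivial justification, and Definition~\ref{d:ap} provides a non-trivial common justification in that direction. So the two pairs share a condition from \eqref{e:lin}. It is not $x+y=h$, and by inner symmetry we may take it to be $x=k$. Then $a=c$, so $T$ has the form $y=k'$ or $x+y=h$ and is the range of a rule. The competitor $d'=b$ gains this rule, a contradiction.
\end{proof}

\section{Conjunction}\label{s:and}

With conjunction alone, the restriction on the variables of a rule makes the two directions of an arrow behave differently. We therefore characterize arrow proportions. Let $K^\cap$ be the set of finite intersections of named sets, including the empty intersection $U$, and put
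\[
\Lambda(a,b):=\{l\in K^\cap\mid a\cap l\subseteq b\subseteq l\}.
\]

\begin{thm}\label{t:and}
Let $\A$ be conjunctive and let no connective have a dummy argument. Then $a\to b\ap c\to d$ holds iff $b=d\in\gen K$, or $\Lambda(a,b)=\Lambda(c,d)=\emptyset$, or $\Lambda(a,b)\cap\Lambda(c,d)\ne\emptyset$ and the following three conditions hold:
\begin{enumerate}
\item every $l\in\Lambda(a,b)$ with $c\cap l=c\cap d$ contains $d$;
\item every $k\in\Lambda(b,a)$ with $c\subseteq k$ satisfies $d\cap k\subseteq c$;
\item if $b\in\gen K$ and $c\cap d\subseteq b$, then some $k\in\Lambda(b,a)$ with $c\subseteq k$ satisfies $b\cap k\not\subseteq c$.
\end{enumerate}
\end{thm}
\begin{proof}
The rules are $k\cap\bigcap X\to l\cap\bigcap Y$, where $Y\subseteq X$ are the sets of occurring variables, $k,l\in K^\cap$, and a side without variables lies in $\gen K$. Their ranges are as follows:
\[
\begin{array}{c|l|l}
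\text{kind}&\text{variables}&\text{range}\\\hline
\text{I}&Y=\emptyset&y=l,\text{ and }x\subseteq k\ (x=k\text{ if }X=\emptyset)\\
\text{II}&\emptyset\ne Y\subsetneq X&l\in\Lambda(x,y)\text{ and }x\subseteq k\\
\text{III}&\emptyset\ne Y=X&l\in\Lambda(x,y)\text{ and }k\in\Lambda(y,x)
\end{array}
\]
Each range implies $l\in\Lambda(x,y)$, which cannot hold for both $(U,\emptyset)$ and $(\emptyset,U)$. So no rule is trivial. Taking kind II with $k=U$, we see that an arrow has a justification iff its $\Lambda$ is non-empty, and two arrows have a common one iff their $\Lambda$'s meet. If $b=d\in\gen K$, the common rule $z\to b$ leaves $d$ as the only competitor, so the arrow proportion holds.

It remains to treat the case where some $l_0\in\Lambda(a,b)\cap\Lambda(c,d)$ exists and no common rule is of kind I. Put $d^*:=c\cap d=c\cap l_0$, and note that for $k,l\in K^\cap$
\[
l\in\Lambda(c,d^*)\ \Leftrightarrow\ c\cap l=d^*,\qquad\qquad k\in\Lambda(d^*,c)\ \Leftrightarrow\ c\subseteq k.
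\]
Any competitor $d'$ has $l_0\in\Lambda(c,d')$, so $c\cap d'=d^*$. Hence each $l\in\Lambda(c,d')$ satisfies $c\cap l=d^*$, and each rule of kind II or III which justifies $c\to d'$ also justifies $c\to d^*$. Taking $d'=d$ shows that $d^*$ is a competitor. Moreover, some competitor gains a rule of kind II or III iff $d^*$ does.

By the displayed equivalences, $d^*$ gains a rule of kind II iff (1) fails; for the backward direction take $k=U$. Given (1), it gains a rule of kind III iff (2) fails; here take $l=l_0$.

A rule of kind I can be gained only by $d'=b$, and only if $b\in\gen K$. In that case $b$ does gain $z\to b$. Now $b$ is a competitor iff $d^*\subseteq b$ and $b\cap k\subseteq c$ for all $k\in\Lambda(b,a)\cap\Lambda(d,c)$. Given (2), these $k$ are the members of $\Lambda(b,a)$ containing $c$. So (3) says that no competitor gains a rule of kind I.
\end{proof}

\section{Propositional logic and its fragments}\label{s:sep}

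In this section $\A$ is separating and $m$ is as in Theorem~\ref{t:post}. Full propositional logic is the case $C=S^0$, and $\land,\lor$ generate $S^1\cap M\cap P_1$.

A \term{cell} is a set $\{j\mid\mathbf k_j=\mathbf k_i\}$, for a point $i$ and a finite list $\mathbf k$ of named sets. A non-empty intersection of two cells is a cell, and every range is constant on the cells of some list. For tuples of booleans, let $\preceq$ denote the coordinatewise order if $C\subseteq M$, and equality otherwise.

\begin{defi}\label{d:adm}
A pair of sets $p\subseteq q$ is \term{admissible} if there is a finite list $\mathbf k=(k^1,\dots,k^n)$ of named sets such that
\begin{enumerate}
\item[(A1)] $\mathbf k_i\preceq\mathbf k_j$ implies $p_i\le p_j$ and $q_i\le q_j$;
\item[(A2)] $k^1\cap\dots\cap k^n\subseteq q$, the empty intersection being $U$;
\item[(A3)] every finite $Z\subseteq q$ which meets $p$ and has at most $m$ points lies in a member of $\mathbf k$.
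\end{enumerate}
The \term{tests} of $\A$ are the following boxes and their mirror images:
\[
\begin{array}{c|l|l|l}
&\text{test}&\text{parameters}&\text{present if}\\\hline
\text{T1}&x\cap u\subseteq y&u\text{ a cell}&\text{always}\\
\text{T2}&p\subseteq x\subseteq q&(p,q)\text{ admissible}&C\subseteq M\\
\text{T3}&x\cap y\cap u=\emptyset&u\text{ a cell disjoint from a named set}&C\not\subseteq M\\
\text{T4}&p\subseteq x\cup y\text{ and }x\subseteq q&(p,q)\text{ admissible}&C\not\subseteq M
\end{array}
\]
A point $i$ is \term{rigid} for $a,b,c,d$ if the intersection of the sets $T_i$, taken over all tests $T$ passed by both $(a,b)$ and $(c,d)$, is contained in $\{00,11\}$ or in $\{01,10\}$.
\end{defi}

Conditions (A1)--(A3) survive lengthening the list. In particular, if $C\not\subseteq M$ and $(p,q)$ is admissible, then so is $(v,q)$ for every cell $v\subseteq p$.

\begin{thm}[Set Proportion Theorem]\label{t:main}
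Let $\A$ be separating. Then $\A\models a:b::c:d$ iff every test passed by exactly one of $(a,b)$ and $(c,d)$ is failed by the other pair at a rigid point.
\end{thm}

Two lemmas show that tests can take the place of rules. By Theorem~\ref{t:post} and \eqref{e:conv}, the clone $C$ contains $S^m\cap M\cap P_1$, it contains $S^m\cap P_1$ unless $C\subseteq M$, and it lies in $P_1$ unless $\emptyset$ is named.

\begin{lem}\label{l:adm}
\leavevmode
\begin{enumerate}
\item If $(p,q)$ is admissible, then $z\mapsto p\cup(z\cap q)$ is a term function.
\item For any term $s$, let $p_s$ be its value when all variables are $\emptyset$, and let $q_s$ be the union of all its values. Then $(p_s,q_s)$ is admissible.
\end{enumerate}
\end{lem}
\begin{proof}
(1) Let $f$ be true exactly at the tuples which are $\succeq$ one of
\[
(0,\mathbf k_i)\ \ (i\in p),\qquad(1,\mathbf k_i)\ \ (i\in q),\qquad(1,1,\dots,1).
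\]
By (A1) and (A2), $f(0,\mathbf k_j)=p_j$ and $f(1,\mathbf k_j)=q_j$ for all $j$. Take at most $m$ of the displayed tuples. If none starts with $0$, they share a $1$ in the first coordinate. Otherwise they share a $1$ by (A3). Thus $f\in S^m\cap P_1$, and $f$ is monotone if $C\subseteq M$. So $f\in C$, and $f(z,\mathbf k)$ is the required function.

(2) Write $s=f(\mathbf z,\mathbf k)$ with $f\in C$, including $\emptyset$ in $\mathbf k$ if it is named. Then (A1) is clear, and (A2) holds because $\emptyset$ is listed or $f\in P_1$. For (A3), let $i\in Z\cap p_s$. The function $f$ is true at $(\mathbf 0,\mathbf k_i)$, and for each other $j\in Z$ at some tuple $(\mathbf o,\mathbf k_j)$. As $f\in S^m$, these tuples share a $1$. The first tuple forces it into a coordinate belonging to $\mathbf k$.
\end{proof}

\begin{lem}\label{l:basis}
Every test is a range, and every range is a pointwise intersection of tests.
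\end{lem}
\begin{proof}
Replacing $s$ by $s\cap(s\cup t)$ turns any pair of terms $(s,t)$ into a rule without changing their values. So we may ignore the restriction on variables, and ranges are closed under mirror images.

For a cell $u$, let $u^+$ be the intersection of those members of its list which contain $u$, and $u^-$ the union of the others, so that $u=u^+\setminus u^-$. For T3, let $k$ be a named set disjoint from $u$. Evaluation at each point shows that the tests are the ranges of
\[
\begin{array}{crcl}
\text{T1:}&z_1\cap(z_2\cup u^-)&\to&z_2\cap(z_3\cup u^+),\\
\text{T2:}&p\cup(z_1\cap q)&\to&z_2,\\
\text{T3:}&z_1\cap(\neg z_2\cup\neg u\cup k)&\to&z_2,\\
\text{T4:}&\bigl(p\cup(z_1\cap q)\bigr)\cap(z_3\cup\neg z_2\cup\neg p)&\to&z_2.
\end{array}
\]
All these expressions are term functions. For $p\cup(z_1\cap q)$ this is Lemma~\ref{l:adm}. Regard that subexpression as a variable, and expand $u,u^+,u^-,p$ in terms of named sets. Each side is then a boolean function of variables and names which lies in $S^\infty\cap P_1$, and which is monotone in the case of T1 and T2. So it belongs to $C$.

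Now let $R$ be the range of $s\to t$, let $\mathbf k$ list the names in the rule, and suppose that $R_i$ omits some value. We find a test which contains $R$ pointwise and omits this value at $i$. Let $u$ be the cell of $i$ for $\mathbf k$, so $R$ is constant on $u$. Let $s_i,t_i$ be the boolean functions which $s,t$ induce at $i$. Up to mirror images there are four cases.
\begin{itemize}
\item The value is $10$. Take T1 for $u$.
\item The value is $(e,e)$ and $C\subseteq M$. We may assume $s_i(e,\dots,e)\ne e$. By monotonicity $s_i$ is constantly $\neg e$, and all values of $s$ lie between $p_s$ and $q_s$. Take T2 for $(p_s,q_s)$.
\item The value is $11$ and $C\not\subseteq M$. We may assume $s_i(1,\dots,1)=0$. Then $\mathbf k_i$ has an entry $0$, or $C\not\subseteq P_1$ and $\emptyset$ is named. Either way $u$ is disjoint from a named set. Take T3 for $u$.
\item The value is $00$ and $C\not\subseteq M$. We may assume $s_i(0,\dots,0)=1$, so $u\subseteq p_s$. Take T4 for $(u,q_s)$.\qedhere
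\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
By Lemma~\ref{l:basis}, the intersection in the definition of a rigid point is $G_i$, and reversing both arrows replaces $G$ by its mirror image. The criterion is invariant under exchanging the pairs and under reversing both.

Assume the criterion. It suffices to prove $a\to b\ap c\to d$. If all common justifications are trivial, no point is rigid. The two pairs then pass the same tests, hence have the same justifications, and clause (a) of Definition~\ref{d:ap} holds. Otherwise, suppose that a competitor $d'$ gains a rule. By Lemma~\ref{l:basis}, some test is passed by $(a,b)$ and $(c,d')$ but not by $(c,d)$. By the criterion, $(c,d)$ fails it at a rigid point $i$. But $(c_i,d_i)$ and $(c_i,d'_i)$ both lie in $G_i$, which forces $d'_i=d_i$, a contradiction. So clause (b) holds.

Conversely, assume $\A\models a:b::c:d$. We first prove the following.

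\smallskip
\noindent\emph{Claim. Let $u$ be a cell on which $(c,d)$ takes a value $(e,e')$ at least once. Suppose that for every cell $v\subseteq u$ there is a test $T^v$ which $(a,b)$ passes, which omits exactly $(e,e')$ at each point of $v$, and which $(c,d)$ fails at no point outside $v$. Then $(c,d)$ takes the value $(e,e')$ at a rigid point of $u$.}
\smallskip

The Flipping Lemma for $T^u$ gives $i\in u$ with $(c_i,d_i)=(e,e')$ and $(e,\neg e')\notin G_i$. Some common justification omits $(e,\neg e')$ at $i$, and hence throughout a cell $v$ with $i\in v\subseteq u$. The pair $(c,d)$ fails $T^v$ at $i$. Apply the Flipping Lemma to $b\to a\ap d\to c$ and the mirror image of $T^v$. We get $j\in v$ with $(c_j,d_j)=(e,e')$ and $(\neg e,e')\notin G_j$. Thus $G_j\subseteq\{(e,e'),(\neg e,\neg e')\}$, which proves the claim.

Now let $T$ be a test passed by exactly one pair. By the symmetries we may assume that this pair is $(a,b)$ and that $T$ appears in the table.
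\begin{itemize}
\item Let $T$ be T1 or T3 for $u$. Apply the claim, with $T^v$ the test of the same kind for $v$.

\item Let $T$ be T4 for $(p,q)$, and suppose $c\subseteq q$. Then $(c,d)$ takes the value $00$ in some cell $u\subseteq p$. Apply the claim, with $T^v$ the test T4 for $(v,q)$.

\item Let $T$ be T4 for $(p,q)$, and suppose $i\in c\setminus q$. Let $u$ be the cell of $i$ for a list witnessing admissibility. It is disjoint from $q$ by (A1), and from a named set by (A2). As $a\cap u=\emptyset$, the pair $(a,b)$ passes T1 and T3 for $u$, while $(c,d)$ fails one of them. By the first case it does so at a rigid point. That point lies in $c\cap u$, so $T$ fails there too.

\item Let $T$ be T2. The Flipping Lemma for $b\to a\ap d\to c$ gives a point $j$ with $(c_j,d_j)\notin T_j$ and $(\neg c_j,d_j)\notin G_j\cap T_j$. We show that $j$ is rigid. Put $e:=\neg c_j$. Then $T_j=\{e\}\times\{0,1\}$ and $(e,d_j)\notin G_j$. Choose a cell $v\ni j$ on which $T$ is constant and $G$ omits $(e,d_j)$. The pair $(a,b)$ has the value $(e,\neg d_j)$ throughout $v$.

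If $d_j=e$, then $G_j$ contains $01$ and $10$. A test of kind T1 or T2, or a mirror image of one, which allows both values at $j$ allows all four. This contradicts $(e,d_j)\notin G_j$.

Hence $d_j=\neg e$, so $a$ and $b$ agree on $v$, and $(a,b)$ passes T1 for $v$ and its mirror image. If $(c,d)$ failed one of these, the first case would give a rigid $i\in v$ with $c_i\ne d_i$. This is impossible, as $a_i=b_i$. So both pairs pass both tests, and $G_j\subseteq\{00,11\}$.\qedhere
\end{itemize}
\end{proof}

We spell out two cases. For $|U|=1$ the first is \cite[Theorem 6.1]{Ant24a}.

\begin{cor}\label{c:pl}
Let $K$ be finite. Then $(2^U,\{\lor,\neg\},K)\models a:b::c:d$ iff for each atom $u$ of the field of sets generated by $K$, the sets
\[
P_u:=\{(a_i,b_i)\mid i\in u\}\quad\text{and}\quad Q_u:=\{(c_i,d_i)\mid i\in u\}
\]
are equal, or both lie in $\{00,11\}$, or both lie in $\{01,10\}$.
\end{cor}
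\begin{proof}
Every test is constant on atoms. Since $m=0$ and $\emptyset$ is named, omitting any one value on any one atom is a test. Hence $G_i=P_u\cup Q_u$ for $i\in u$, and the criterion says that the points of $u$ are rigid whenever $P_u\ne Q_u$.
\end{proof}

\begin{cor}\label{c:lat}
With all sets named, we have
\[
(2^U,\{\land,\lor\},2^U)\models a:b::c:d\quad\Leftrightarrow\quad a\setminus b=c\setminus d\quad\text{and}\quad b\setminus a=d\setminus c.
\]
\end{cor}
\begin{proof}
The pairs $(\{i\},U)$ and $(\emptyset,U\setminus\{i\})$ are admissible, so a test can prescribe $x_i$ or $y_i$ and nothing else. The criterion thus says that each $i$ with $(a_i,b_i)\ne(c_i,d_i)$ is rigid. If the two values are $00$ and $11$, this holds by T1 for $\{i\}$ and its mirror image. If they are $01$ and $10$, then $G_i=\{0,1\}^2$, as in the last case above. No other two distinct values can occur at a rigid point. So the proportion holds iff at each point the two values are equal or both lie in $\{00,11\}$.
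\end{proof}

The parameter $m$ cannot be eliminated: proportions distinguish all of its positive values.

\begin{exa}\label{x:m}
Let $C=S^m\cap M\cap P_1$ with $m\ge1$. For $n\ge1$ take $U=\{1,\dots,n,\alpha,\beta,\gamma\}$ and $K=\{U\setminus\{j\}\mid1\le j\le n\}$. Then
\[
\A\models\{\alpha\}:U::\{\alpha\}:U\setminus\{\gamma\}\quad\Leftrightarrow\quad m>n.
\]
Indeed, the pairs differ only at $\gamma$, which is not rigid. Each cell containing $\gamma$ contains $\beta$, so T1 and its mirror image do not distinguish them. The distinguishing tests are therefore the mirror images of T2 for admissible $(p,U)$ with $\gamma\in p$. If $m\le n$, then $p=\{\alpha,\beta,\gamma\}$ gives one. If $m>n$, then $Z=\{1,\dots,n,\gamma\}$ violates (A3).
\end{exa}

\section{Constants}\label{s:const}

We now let $F$ be arbitrary, dummy arguments included, and assume $K\subseteq\{\emptyset,U\}$. The \term{visible conditions} of $\A$ are given by the following table:
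\[
\begin{array}{l|l}
\text{conditions}&\text{visible if}\\\hline
x=y&\text{always}\\
x=k,\quad y=k&\text{the constant }k\in\{\emptyset,U\}\text{ is a term function}\\
y=\neg x&\neg\text{ is a term function}\\
x\subseteq y,\quad y\subseteq x&\cap\text{ or }\cup\text{ is a term function}\\
x\cap y=\emptyset&\text{the difference }x\setminus y\text{ is a term function}\\
x\cup y=U&\text{the implication }\neg x\cup y\text{ is a term function}
\end{array}
\]

\begin{thm}\label{t:13}
Let $K\subseteq\{\emptyset,U\}$. Then $\A\models a:b::c:d$ iff one of the following holds:
\begin{enumerate}
\item $a=b$ and $c=d$;
\item $\neg$ is a term function, $b=\neg a$ and $d=\neg c$;
\item $(a,b)$ and $(c,d)$ satisfy the same visible conditions.
\end{enumerate}
For each $U$ with $|U|\ge3$, exactly thirteen relations arise as $F$ and $K\subseteq\{\emptyset,U\}$ vary.
\end{thm}
\begin{proof}
Naming the values of variable-free terms changes nothing, so we assume $K=\gen K$. Ranges do not depend on the point, and we regard them as subsets of $\{0,1\}^2$. Alternatives (1) and (2) are sufficient by the Functional Proportion Theorem. The statement is invariant under the reductions following Theorem~\ref{t:post}, so three cases remain.
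\begin{itemize}
\item $\A$ is linear. None of the four binary operations in the table is a term function, and the statement is Theorem~\ref{t:xor}.

\item $\A$ is separating and $C\not\subseteq M$. As $x\land(y\lor\neg z)\in C$, difference is a term function iff $\emptyset\in K$, implication iff $U\in K$, and negation iff both are named. Up to mirror images, the non-trivial tests are $x\subseteq y$; $x\cap y=\emptyset$ and $x=\emptyset$ if $\emptyset\in K$; and $x\cup y=U$ if $U\in K$. These are visible, and each visible condition is an intersection of tests. So (3) says that the pairs pass the same tests. By Theorem~\ref{t:main}, (3) is sufficient, and it is necessary unless there is a rigid point. If $G\subseteq\{00,11\}$, we have (1). If $G\subseteq\{01,10\}$, then both $00$ and $11$ are omitted by tests, so both constants are named and we have (2).

\item $C\subseteq M$ and $\land\in C$. If neither side of a rule is constant, its range contains $00$ and $11$. Otherwise the range is a product of two subsets of $\{0,1\}$. In both cases it is an intersection of visible conditions, so (3) is sufficient. Now assume $a:b::c:d$.

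Suppose $a\subseteq b$ and $c\not\subseteq d$. The Flipping Lemma for $z_1\cap z_2\to z_2$ gives $11\notin G$. So one side of a common justification is constantly $\emptyset$. As $c\ne\emptyset$, it is the right side, and $a=b=d=\emptyset$. This contradicts determinism. By the symmetries, the two pairs satisfy the same inclusions.

If (3) fails, we may therefore assume $b\in K$ and $d\ne b$. Let $e$ be the constant bit of $b$. The Flipping Lemma for $z\to b$ gives $i$ with $d_i\ne e$ and a common justification whose range $R$ omits $(c_i,e)$. Then $a_j\ne c_i$ for all $j$. Neither side of this rule is constant, so $(e,e)\in R$ and $c_i\ne e$. Hence $a=b$. The inclusions give $c=d$, and we have (1).
\end{itemize}

For the count, note that difference defines $\cap$ and $\emptyset$, and together with $U$ it defines every boolean function. The dual holds for implication. Negation together with $\cap$ or $\cup$ also defines every boolean function. Hence the visible conditions are determined by the position of $\A$ in the following table. Each entry lists operations realizing it, and dashes mark impossible positions.
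\[
\begin{array}{l||c|c|c|c}
\text{term functions}&K=\emptyset&\{\emptyset\}&\{U\}&\{\emptyset,U\}\\\hline
\text{none of }\neg,\cap,\cup&\text{none}&0&1&0,1\\
\neg\text{, but neither }\cap\text{ nor }\cup&\neg&-&-&\neg,0\\
\cap\text{ or }\cup\text{, but neither difference nor implication}&\land&\land,0&\land,1&\land,0,1\\
\text{difference or implication}&-&x\land\neg y&\neg x\lor y&\lor,\neg
\end{array}
\]
To separate the thirteen entries, split $U$ into three non-empty parts and write unions of parts as words of three bits. By the first part of the theorem:
\[
\begin{array}{c|l}
\text{proportion}&\text{fails iff}\\\hline
000:110::100:110&\emptyset\in K\\
111:001::011:001&U\in K\\
100:110::110:100&\cap\text{ or }\cup\text{ is a term function}\\
100:011::110:011&\text{negation or difference is a term function}\\
011:100::001:100&\text{negation or implication is a term function}
\end{array}
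\]
The first two proportions determine the column, and the last three determine the row.
\end{proof}

\begin{cor}\label{c:two}
Let $\mathfrak B$ be any algebra on $\{0,1\}$. Its proportion relation is Klein's if negation is a term function or an automorphism of $\mathfrak B$, and that of Miclet and Prade otherwise.
\end{cor}
\begin{proof}
By Theorem~\ref{t:13}, the proportions $a:a::c:c$ and $a:b::a:b$ hold, and those with exactly one of $a=b$ and $c=d$ fail. The remaining two, $0:1::1:0$ and $1:0::0:1$, hold iff $\neg$ is a term function or none of $0,1,\land,\lor$ is. In the latter case Theorem~\ref{t:post} shows that $C$ is self-dual or affine. An affine clone without constants is self-dual, since each of its members depends on an odd number of variables. So $\neg$ is an automorphism. Conversely, if $\neg$ is an automorphism, all term functions are self-dual, which excludes $0,1,\land,\lor$.
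\end{proof}

\section{Algorithms}\label{s:alg}

Definition~\ref{d:ap} refers to infinitely many rules and to $2^{|U|}$ sets $d'$. Our characterizations avoid searching through either.

\begin{thm}\label{t:alg}
Fix a set $F$ of connectives without dummy arguments. Given a finite set $U$, a list $K$ of subsets and $a,b,c,d\subseteq U$, one can decide $(2^U,F,K)\models a:b::c:d$ in time polynomial in $|U|+|K|$.
\end{thm}
\begin{proof}
The reductions of Section~\ref{s:pre} take polynomial time, so we have three cases.
\begin{itemize}
\item $\A$ is linear. We have $\gen K=K+H$. Indeed, if $f\in C$ is affine and non-constant, replacing one essential argument of $f(\mathbf k)$ by $z$ gives a term function $z+h$, and $h\in H$ by the proof of Theorem~\ref{t:xor}. So that theorem can be checked by Gaussian elimination.

\item $\A$ is conjunctive. Each quantifier in Theorem~\ref{t:and}, negated if universal, asks for a member of $K^\cap$ which contains a given set and has a property inherited by subsets. The given sets are $b$, $d$ and $b\cup d$ for the $\Lambda$'s, the set $b\cup(c\cap d)$ for (1), and the sets $a\cup c\cup\{i\}$, with $i\in d\setminus c$ for (2) and $i\in b\setminus c$ for (3). It suffices to try the intersection of all named sets containing the given set.

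\item $\A$ is separating. We first compute $G$, using the list of all named sets. For T1 and T3 it suffices to try the cells of this list. Suppose that both pairs pass T2 or T4 for $(p,q)$, and that this test omits a value at $i$. Let $p':=\{j\mid\mathbf k_i\preceq\mathbf k_j\}$ if $i\in p$, and $p':=\emptyset$ otherwise. Let $q'$ be the least set which satisfies (A1) and contains $p'\cup a\cup c\cup\bigcap K$. Then $p'\subseteq p$ and $q'\subseteq q$, so $(p',q')$ is admissible. Its test is passed by both pairs and omits the same value at $i$. Thus only $|U|+1$ candidates $(p',q')$ are needed, and as many for the mirror images. For each we check (A3) by enumerating the sets $Z$ if $m$ is finite, and by trying $Z=q'$ if $m=\infty$.

We now know the rigid points. Let $(a',b')$ agree with $(c,d)$ at these points and with $(a,b)$ elsewhere. The criterion of Theorem~\ref{t:main} says that $(c,d)$ passes every test passed by both $(a,b)$ and $(a',b')$, and likewise with the two given pairs exchanged. Two more computations of the same kind decide this.\qedhere
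\end{itemize}
\end{proof}

\section{Comparison}\label{s:comp}

The closest earlier work is \cite{Ant24a}. Its Theorems 3.1, 4.1, 5.1 and 6.1 treat $|U|=1$ with $F=\emptyset$, $\{\neg\}$, $\{+\}$ and $\{\lor,\neg\}$, and their tables follow from Corollary~\ref{c:two}. That paper summarizes the dividing line informally in terms of the presence of negation or the absence of constants. Neither description extends to all algebras: $(\{0,1\},\operatorname{maj})$ yields Klein's relation without defining negation, and $(\{0,1\},\lor)$ yields the relation of Miclet and Prade without having constants. Couceiro and Lehtonen \cite[Example 5]{CL22} attribute five relations on $\{0,1\}$ to Anti\'c. Under the published definition used here, only these two arise.

For sets, \cite[\S5.1]{Ant22} derives particular proportions from the Functional Proportion Theorem, and \cite[Theorem 33]{Ant22} settles algebras with no operations. Monounary algebras are studied in \cite{Ant24c}. Rigid points can be seen as a pointwise form of Anti\'c's characteristic justifications. The Flipping Lemma extends the comparison of $d$ with $b$ made for $a=c$ in the proof of \cite[Theorem 6.1]{Ant24a}. Reading the clones $S^m$ through set systems, as in (A3), is a familiar idea; compare \cite{LN10}. Algorithms for general finite algebras, based on tree automata, appear in \cite[\S9]{Ant24b}. Theorem~\ref{t:alg} applies only to set algebras, but never constructs the algebra.

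Proportions between sets are commonly defined point by point \cite{Lep03,MP09}. Corollary~\ref{c:lat} shows that the usual definition by set differences is exactly Anti\'c's relation for the lattice of sets with every set named. When only $\emptyset$ and $U$ may be named, the behaviour is quite different. All thirteen relations contain $100:010::100:001$, and none contains $100:100::010:001$. So Lepage's strong reflexivity ($a:b::a:d$ implies $b=d$) and central permutation (exchange of $b$ and $c$), which hold on $\{0,1\}$, fail in every power of a two-element algebra with exponent at least three.

\section{Future Work}

Anti\'c's framework allows $(a,b)$ and $(c,d)$ to lie in different algebras of the same language. Ranges of set algebras remain boxes in that setting, but one must describe which pairs of boxes come from a single rule. We have also not treated conjunctive algebras, or their duals, which have both dummy arguments and named sets other than $\emptyset$ and $U$. Finally, the Flipping Lemma adapts to powers of larger algebras, and it would be interesting to know which many-valued logics satisfy a criterion like Theorem~\ref{t:main}.

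\section{Conclusion}

We have characterized set proportions, and with them boolean function proportions, for all connectives without dummy arguments and all families of named sets. When only the boolean constants may be named, the infinitely many clones of Post's lattice yield two relations on one point and thirteen on three or more. With further named sets, infinitely many clones can be told apart, yet each fixed choice of such connectives admits a polynomial-time decision procedure on finite ground sets.

\end{document}
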